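# CODERIVATIVE AND SOLVABILITY OF NONCONVEX DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(t,\cdot)$ be a set-valued mapping on a separable Hilbert space, with nonempty closed graph, measurable in $t$ and integrably bounded on bounded sets. Suppose that its Fréchet coderivative is positive semi-definite up to an integrable multiple of the identity. We prove that $\dot u+Au+T(t,u)\ni f$ has a weak solution for every maximal monotone operator $A$ and every initial point in the closure of its domain. Filippov's estimate holds up to an arbitrarily small error, and the solutions are dense among those of the convexified inclusion. Neither convex values, nor lower semicontinuity, nor compactness is assumed. Boundedness cannot be omitted: we construct a closed-graph mapping on $\mathbb R^3$ with positive semi-definite coderivative whose inclusion has no local solution from a point of its domain.

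*Mathematics Subject Classification:* 34A60, 34G25, 49J53, 47H05.

*Key words and phrases:* Coderivative, Positive semi-definiteness, Nonconvex differential inclusion, Filippov's theorem, Relaxation.

## 1. INTRODUCTION

If a differentiable mapping $F:\mathbb R^n\to\mathbb R^n$ has positive semi-definite Jacobian, then two things follow. The mapping is monotone, and the equation $\dot u+F(u)=0$ has forward solutions which exist for all time and never move apart.

Chieu and Trang [8] extended the first conclusion to continuous mappings, with the Fréchet coderivative in the role of the Jacobian. Their Example 3.2 shows that continuity cannot simply be deleted. For set-valued mappings on Hilbert spaces, positive semi-definiteness is necessary for maximal monotonicity [8, 19]. Chieu, Lee, Mordukhovich and Nghia [7] proved that it is sufficient for hypomonotone mappings with closed graph; see [14] for local versions. Some extra assumption is unavoidable, since the constant mapping $x\mapsto\{0,1\}$ passes the coderivative test. This leaves the question of what the test says without such an assumption.

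Our first purpose is to *show that, for mappings bounded on bounded sets, the second conclusion survives in the form appropriate to differential inclusions: solutions exist, and every trajectory can be followed from every other initial point.*

The difficulty is that the values of the mapping need not be convex. The classical existence theorems for nonconvex inclusions assume Lipschitz continuity [12], lower semicontinuity [3], or convex values at the points of discontinuity [17]. For mappings which merely have closed graph, existence fails in general. It is known in $\mathbb R^n$ under special structure: cyclical monotonicity [4], conditions on the set of discontinuities [15], or componentwise monotonicity [11]. The authors of [11] expect further classes of monotone type to exist.

Donchev and Farkhi [10] extended Filippov's stability estimate to convex-valued mappings satisfying a relaxed one-sided Lipschitz condition. That line of work now reaches parabolic inclusions [2] and sweeping processes [13]. Their condition, however, does not give existence for nonconvex mappings with closed graph (Example 3.2 below).

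Theorem 3.1 shows that a one-sided bound on the coderivative does. It gives existence, Filippov's estimate up to an arbitrarily small error, and the relaxation theorem of Filippov and Ważewski [12, 20]. It holds in separable Hilbert spaces and allows an arbitrary maximal monotone term. To our knowledge the existence assertion is new already in $\mathbb R^n$. For autonomous mappings that pass the coderivative test and are bounded on bounded sets, it also identifies the missing part of maximal monotonicity as uniqueness of trajectories (Corollary 3.6).

Our second purpose is to *decide whether boundedness can be removed*, as it can for maximal monotone operators. For autonomous convex-valued mappings on $\mathbb R^n$, existence persists. It fails for convex-valued mappings on $\ell^2$, and for nonconvex mappings already in $\mathbb R^3$ (Theorem 4.3).

Section 2 fixes notation and translates the coderivative condition into a property of resolvents. Section 3 contains the main theorem and its consequences. Unbounded mappings are treated in Section 4.

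## 2. PRELIMINARIES

Throughout, $H$ is a separable real Hilbert space with closed unit ball $\mathbb B$, and $I=[0,\tau]$. The Fréchet normal cone to a set $\Omega$ at $z\in\Omega$ is
$$\widehat N(z;\Omega)=\Big\{z^*\ \Big|\ \limsup_{\Omega\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le0\Big\}.$$
For $T:H\rightrightarrows H$, one writes $p^*\in\widehat D^*T(x,y)(p)$ if $(p^*,-p)\in\widehat N((x,y);\operatorname{gph}T)$.

Given $\sigma\in\mathbb R$, we say that $T$ *satisfies* $(C_\sigma)$ if its graph is nonempty and closed and
$$\langle p^*,p\rangle\ge-\sigma\|p\|^2\qquad\forall (x,y)\in\operatorname{gph}T,\ p\in H,\ p^*\in\widehat D^*T(x,y)(p).\tag{2.1}$$
Thus $(C_0)$ is the condition studied in [8].

Linear isomorphisms act on Fréchet normals through their adjoints. Hence $T$ satisfies $(C_\sigma)$ exactly when $T+\sigma\,\mathrm{Id}$ satisfies $(C_0)$, and $(C_0)$ is preserved when $T$ is multiplied by a positive number.

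Maximal monotone operators satisfy $(C_0)$ [8, Lemma 3.3]. If $T$ has nonempty closed values and is $L$-Lipschitz in the Hausdorff distance, then every Fréchet normal $(a,b)$ to its graph satisfies $\|a\|\le L\|b\|$ [16, Theorem 1.43]. Such a mapping therefore satisfies $(C_L)$.

The next lemma is the coderivative criterion for the Lipschitz property [16, Chapter 4], written in Minty's coordinates as in [19]. We include the proof because we need a global form.

**Lemma 2.1.** *For a mapping $T$ with nonempty closed graph, the following are equivalent:*

(i) *$T$ satisfies $(C_0)$.*

(ii) *For all $(x,y)\in\operatorname{gph}T$, $z\in H$ and $\lambda,\eta>0$, there is $(x',y')\in\operatorname{gph}T$ with*
$$x'+\lambda y'=z,\qquad\langle x'-x,y'-y\rangle\ge-\eta.$$

*Every pair $(x',y')$ as in* (ii) *satisfies*
$$\|x'-x\|^2+\lambda^2\|y'-y\|^2\le\|z-x-\lambda y\|^2+2\lambda\eta.\tag{2.2}$$

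*Proof.* Inequality (2.2) follows by expanding the square. Fix $\lambda$, and let $\Gamma$ be the image of $\operatorname{gph}T$ under $(x,y)\mapsto(s,q)=(x+\lambda y,x-\lambda y)$. For differences of points we have
$$4\lambda\langle\Delta x,\Delta y\rangle=\|\Delta s\|^2-\|\Delta q\|^2.$$
A normal $(a,b)$ to $\Gamma$ corresponds to $p^*=a+b$, $p=\lambda(b-a)$, and $\langle p^*,p\rangle=\lambda(\|b\|^2-\|a\|^2)$. So (i) means that $\|a\|\le\|b\|$ for all Fréchet normals to $\Gamma$.

$(i)\Rightarrow(ii)$. Let $(s_0,q_0)$ correspond to $(x,y)$. Take $0<\kappa<1$ and $0<\theta<1-\kappa$. Ekeland's principle gives $(s,q)\in\Gamma$ with $\kappa\|q-q_0\|\le\|s_0-z\|$ which minimizes over $\Gamma$ the function
$$(s',q')\mapsto\|s'-z\|+\theta\|s'-s\|+\kappa\|q'-q\|.$$
Suppose $s\ne z$. The fuzzy sum rule [16, Theorem 2.33] then yields, for every $\varepsilon>0$, a Fréchet normal $(a,b)$ to $\Gamma$ at a nearby point with $\|a\|\ge1-\theta-\varepsilon$ and $\|b\|\le\kappa+\varepsilon$. This is impossible for small $\varepsilon$. Hence $s=z$, and (ii) follows on taking $\kappa$ close to $1$.

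$(ii)\Rightarrow(i)$. Let $(a,b)$ be normal to $\Gamma$ at $(s,q)$. Applying (ii) with $z=s+ta$ and $\eta=t^3$ gives $(s+ta,q_t)\in\Gamma$ with $\|q_t-q\|\le t\|a\|+o(t)$ as $t\downarrow0$. Normality implies $t\|a\|^2-t\|a\|\|b\|\le o(t)$, so $\|a\|\le\|b\|$. ∎

**Corollary 2.2.** *If each member of a nonempty family of mappings satisfies $(C_\sigma)$, then so does the mapping whose graph is the closure of the union of their graphs.*

*Proof.* We may assume $\sigma=0$. Let $(x_k,y_k)$ belong to the union and converge to $(x,y)$. The pairs $(x_k',y_k')$ supplied by Lemma 2.1(ii) are bounded by (2.2). Hence $\langle x_k'-x,y_k'-y\rangle\ge-2\eta$ for large $k$, and (ii) holds for the closure. ∎

We next recall some facts on evolution equations. Let $A$ be maximal monotone, $x_0\in\overline{\operatorname{dom}A}$ and $g\in L^1(I;H)$. The problem $\dot u+Au\ni g$, $u(0)=x_0$, has a unique weak solution $u\in C(I;H)$ [5, Theorem 3.4]. By [5, Lemma 3.1] and the contraction principle, the same is true of
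$$\dot u+Au\ni\sigma(t)u+g,\qquad \sigma\in L^1(I).$$
The restriction of $u$ to $[0,t]$ depends only on that of $g$. Put $\Sigma(t)=\int_0^t\sigma$. By the same lemma, weak solutions $u,\tilde u$ corresponding to $g,\tilde g$ satisfy
$$e^{-2\Sigma(t)}\|u(t)-\tilde u(t)\|^2\le\|u(0)-\tilde u(0)\|^2+2\int_0^te^{-2\Sigma}\langle g-\tilde g,u-\tilde u\rangle\,ds.\tag{2.3}$$
We also use [5, Lemma A.5]: if $\varphi\geq0$ is continuous, $k\ge0$ is integrable and $c\ge0$, then
$$\varphi(t)^2\le c^2+2\int_0^tk\varphi\ \ \ \forall t\qquad\Longrightarrow\qquad\varphi(t)\le c+\int_0^tk\ \ \ \forall t.\tag{2.4}$$

A subset of $I\times H\times H$ is called *measurable* if it belongs to the product of the Lebesgue and Borel $\sigma$-algebras. By Aumann's theorem [6, Theorem III.22], a measurable set with nonempty $t$-sections has a measurable selection.

## 3. CODERIVATIVE AND SOLVABILITY

Let $A$ be a maximal monotone operator on $H$ and let $f\in L^1(I;H)$. A continuous function $u$ is a *solution* of
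$$\dot u+Au+T(t,u)\ni f\tag{3.1}$$
if it is a weak solution of $\dot u+Au\ni f-y$ for some $y\in L^1(I;H)$ with $y(t)\in T(t,u(t))$ a.e. For $A=0$ this is the usual notion of an absolutely continuous solution.

The *convexification* of $T$ is
$$\overline T(t,x)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,T(t,x+\delta\mathbb B).$$
It contains $\overline{\operatorname{co}}\,T(t,x)$. The following is our main result.

**Theorem 3.1.** *Let $T:I\times H\rightrightarrows H$ have measurable graph. Assume that:*

(H1) *there is $\sigma\in L^1(I)$ such that $T(t,\cdot)$ satisfies $(C_{\sigma(t)})$ for every $t$;*

(H2) *for every $r>0$ there is an integrable $m_r:I\to[0,\infty)$ such that $T(t,r\mathbb B)\subset m_r(t)\mathbb B$ for every $t$.*

*Then the following hold for every $x_0\in\overline{\operatorname{dom}A}$.*

(a) *Inclusion* (3.1) *has a solution on $I$ with $u(0)=x_0$.*

(b) *Let $g\in L^1(I;H)$, let $v$ be a solution of $\dot v+Av+\overline T(t,v)\ni g$, and let $\varepsilon>0$. Then* (3.1) *has a solution with $u(0)=x_0$ such that, for all $t\in I$,*
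$$e^{-2\Sigma(t)}\|u(t)-v(t)\|^2\le\|x_0-v(0)\|^2+2\int_0^te^{-2\Sigma}\langle f-g,u-v\rangle\,ds+\varepsilon\tag{3.2}$$
*and*
$$\|u(t)-v(t)\|\le\rho(t)+\varepsilon,\qquad \rho(t):=e^{\Sigma(t)}\Big(\|x_0-v(0)\|+\int_0^te^{-\Sigma}\|f-g\|\,ds\Big).\tag{3.3}$$

Before the proof, we compare $(C_\sigma)$ with the condition used in [10].

**Example 3.2.** On $\mathbb R$, let $T(x)=\{\operatorname{sign}x\}$ for $x\neq0$ and $T(0)=\{-1,1\}$. This mapping is bounded, monotone, everywhere defined and has closed graph. In particular, $-T$ satisfies the relaxed one-sided Lipschitz inequality with constant $0$. Along a solution of $\dot u\in-T(u)$ the function $|u|$ does not increase, and $0\notin T(0)$. So no solution starts at $0$. The coderivative detects this: the Fréchet normal cone at $(0,1)$ is $(-\infty,0]\times\mathbb R$, so $(C_\sigma)$ fails for every $\sigma$.

By contrast, $x\mapsto\partial|x|+\{0,3\}$ satisfies $(C_0)$ by Corollary 2.2. It is neither convex-valued nor lower semicontinuous at $0$.

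Since the values of $T$ are not convex, the proof has to produce approximate velocities that converge strongly. The next lemma does this without compactness. Its proof adapts Asplund's use of generic Fréchet differentiability in the farthest point problem [1].

**Lemma 3.3.** *Let $\mathcal H$ be a Hilbert space, $D$ a dense subset of $\mathcal H$, and $\mathcal A$ a nonempty set of pairs $(y,d)\in\mathcal H\times\mathcal H$ whose first components are bounded. Suppose that for every $(y,d)\in\mathcal A$ and $b\in D$ there are $\mu_k\downarrow0$ and $(y_k,d_k)\in\mathcal A$ with*
$$\mu_k^{-1}d_k-(y_k-b)\to0,\qquad\liminf_{k\to\infty}\langle y_k-y,d\rangle\ge0.\tag{3.4}$$
*Then the norm closure of $\mathcal A$ contains a point of the form $(y,0)$.*

*Proof.* We may assume that $d\neq0$ throughout $\mathcal A$. The function
$$\varphi(b)=\sup\big\{\langle y-b,\,d/\|d\|\rangle\mid(y,d)\in\mathcal A\big\}$$
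is finite, convex and $1$-Lipschitz. It is therefore Fréchet differentiable at some point $b_0$ [18, Chapter 2].

Choose $b_j\in D$ with $b_j\to b_0$. For each $j$, take $(y,d)\in\mathcal A$ with $\langle y-b_j,d/\|d\|\rangle>\varphi(b_j)-1/j$. Apply (3.4) to this pair and to $b_j$, and select a late term of the resulting sequence. We obtain $(y_j,d_j)\in\mathcal A$ and $r_j>0$ such that, with $n_j=d_j/\|d_j\|$,
$$\|d_j\|\le1/j,\qquad\|y_j-b_j-r_jn_j\|\le1/j,$$
$$\|y_j-b_j\|\ge\langle y_j-b_j,d/\|d\|\rangle\ge\varphi(b_j)-2/j.$$
Consequently $y_j-b_0=r_jn_j+o(1)$, and
$$\varphi(b_0)\ge\langle y_j-b_0,n_j\rangle=r_j+o(1)=\|y_j-b_0\|+o(1)\ge\varphi(b_0)+o(1).$$
Thus $r_j\to\varphi(b_0)$ and $\varepsilon_j:=\varphi(b_0)-\langle y_j-b_0,n_j\rangle\to0$.

By the definition of $\varphi$,
$$\varphi(b_0+h)\ge\varphi(b_0)-\varepsilon_j-\langle h,n_j\rangle\qquad\forall h\in\mathcal H.$$
Taking the supremum over $\|h\|=s$ and using differentiability gives
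$$s\|n_j+\nabla\varphi(b_0)\|\le\varepsilon_j+o(s),$$
where $o(s)$ does not depend on $j$. Hence $n_j\to-\nabla\varphi(b_0)$. It follows that $y_j\to b_0-\varphi(b_0)\nabla\varphi(b_0)$, while $d_j\to0$. ∎

**Lemma 3.4.** *Let $F$ satisfy $(C_0)$ and $F((3R+3)\mathbb B)\subset\mathbb B$. Let $\bar x,z\in R\mathbb B$, $\bar y\in\overline F(\bar x)$, $\|b\|\le\beta$ and $0<\mu\le1/(\beta+5)$. Then there is $(x,y)\in\operatorname{gph}F$ with*
$$\|y\|\le1,\qquad x+\mu y=z+\mu b,\qquad\langle y-\bar y,z-\bar x\rangle\ge-(2\beta+6)\mu.$$

*Proof.* Put $p=z-\bar x$. Since $\bar y\in\overline{\operatorname{co}}\,F(\bar x+\mu\mathbb B)$, there is $(\xi,\zeta)\in\operatorname{gph}F$ with $\|\xi-\bar x\|\le\mu$ and $\langle\zeta-\bar y,p\rangle\ge-\mu$. Lemma 2.1 gives $(x,y)\in\operatorname{gph}F$ with
$$x+\mu y=z+\mu b,\qquad\langle x-\xi,y-\zeta\rangle\ge-\mu.$$
By (2.2), $\|x-\xi\|\le2R+\mu(\beta+4)$. Hence $\|x\|\le3R+1$, and so $\|y\|\le1$.

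Now $x-\xi-p=\mu(b-y)+\bar x-\xi$ has norm at most $\mu(\beta+2)$. Therefore $\langle y-\zeta,p\rangle\ge-\mu-2\mu(\beta+2)$. Adding the inequality for $\zeta-\bar y$ gives the assertion. ∎

*Proof of Theorem 3.1.* We first prove (b).

*Step 1: Normalization.* Put
$$R=\max\|v\|+\max\rho+2,\qquad m=1+m_{3R+3}+(3R+3)|\sigma|,$$
$$F(t,x)=\frac{T(t,x)+\sigma(t)x}{m(t)}.$$
Then $F$ has measurable graph, and each $F(t,\cdot)$ satisfies the assumptions of Lemma 3.4. Let $d\nu=e^{-2\Sigma}m\,dt$ and $\mathcal H=L^2(I,\nu;H)$, with norm $\|\cdot\|_\nu$ and inner product $\langle\cdot,\cdot\rangle_\nu$.

For $y\in\mathcal H$, let $u_y$ be the weak solution of
$$\dot u+Au\ni\sigma u+f-my,\qquad u(0)=x_0.$$
By (2.3) and (2.4), the map $y\mapsto u_y$ is continuous from $\mathcal H$ to $C(I;H)$. If $y(t)\in F(t,u_y(t))$ a.e., then $u_y$ solves (3.1). Likewise, $v$ is a weak solution of $\dot v+Av\ni\sigma v+g-my_v$ for some measurable $y_v$ with $y_v(t)\in\overline F(t,v(t))$ a.e.

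An *approximation* is a measurable pair $(x,y)$ with $y(t)\in F(t,x(t))$ and $\|y(t)\|\le1$ a.e. Its *defect* is $d=u_y-x$.

*Step 2: Following a reference.* Let $P$ be the projection onto $R\mathbb B$. Let $\bar x,\bar y$ be measurable, with $\|\bar x(t)\|\le R$ and $\bar y(t)\in\overline F(t,\bar x(t))$ a.e. Let $b\in L^\infty(I;H)$ have norm $\beta$. We claim that for $0<\mu\le1/(\beta+5)$ there is an approximation $(x,y)$ such that, a.e.,
$$\|Pu_y-x-\mu(y-b)\|\le\mu^2,\qquad\langle y-\bar y,Pu_y-\bar x\rangle\ge-(2\beta+7)\mu.\tag{3.5}$$

Start with $t_0=0$, and suppose $(x,y)$ is defined on $[0,t_j)$. This determines $z_j=Pu_y(t_j)$. By Aumann's theorem, extend $(x,y)$ measurably to $[t_j,\tau]$ so that the conclusion of Lemma 3.4 holds for a.e. $t$, with data $F(t,\cdot)$, $\bar x(t)$, $\bar y(t)$, $b(t)$ and $z=z_j$. Let $t_{j+1}$ be the first later time at which $\|u_y(t)-u_y(t_j)\|=\mu^2$, or $\tau$ if there is none. Retain the extension only on $[t_j,t_{j+1})$.

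On that interval $\|Pu_y-z_j\|\le\mu^2$, which gives (3.5). If the construction never reached $\tau$, we could extend $y$ by zero beyond $\sup_jt_j$. The continuous function $u_y$ would then satisfy $\|u_y(t_{j+1})-u_y(t_j)\|=\mu^2$ for all $j$, which is impossible. The claim follows.

*Step 3: The first approximation.* Apply Step 2 with $(\bar x,\bar y)=(v,y_v)$ and $b=0$. Denote the result by $(x^0,y^0)$, and put $u^0=u_{y^0}$. As long as $u^0$ has remained in $R\mathbb B$, (2.3) and (3.5) give
$$e^{-2\Sigma(t)}\|u^0(t)-v(t)\|^2\le\|x_0-v(0)\|^2+2\int_0^te^{-2\Sigma}\langle f-g,u^0-v\rangle\,ds+14\mu\nu(I).\tag{3.6}$$
By (2.4),
$$\|u^0(t)-v(t)\|\le\rho(t)+e^{\Sigma(t)}\sqrt{14\mu\nu(I)}.\tag{3.7}$$
For small $\mu$ this implies $\|u^0(t)\|\le R-3/2$. By continuity, $u^0$ never leaves $R\mathbb B$, and (3.6) and (3.7) hold on all of $I$. The defect satisfies $\|d^0(t)\|\le2\mu$ a.e.

Fix $\delta\in(0,1/2]$ and put $K=2\nu(I)^{1/4}\max e^{\Sigma}$. Fix $\mu\le\delta$ so small that the preceding statements hold and $K\|d^0\|_\nu^{1/2}<\delta$.

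*Step 4: Removing the defect.* Let $\mathcal A$ consist of the pairs $(y,d)$ arising from approximations $(x,y)$ such that $\|x(t)\|\le R$ a.e. and
$$\max_I\|u_y-u^0\|+K\|d\|_\nu^{1/2}<\delta.\tag{3.8}$$
This set contains $(y^0,d^0)$. We verify the hypothesis of Lemma 3.3 with $D=L^\infty(I;H)$.

Fix $(y,d)\in\mathcal A$ and $b\in D$, and let $\mu_k\downarrow0$. Apply Step 2 with $(\bar x,\bar y)=(x,y)$ and parameter $\mu_k$. We obtain approximations $(x_k,y_k)$ with defects $d_k$. Write $u_k=u_{y_k}$. While $u_k\in R\mathbb B$, (3.5) yields
$$-\langle y_k-y,u_k-u_y\rangle=-\langle y_k-y,u_k-x\rangle+\langle y_k-y,d\rangle\le(2\beta+7)\mu_k+\langle y_k-y,d\rangle.$$
As long as $u_k$ has remained in $R\mathbb B$, it follows from (2.3) that
$$e^{-2\Sigma(t)}\|u_k(t)-u_y(t)\|^2\le2\int_0^t\langle y_k-y,d\rangle\,d\nu+O(\mu_k).\tag{3.9}$$
The right-hand side is at most $4\nu(I)^{1/2}\|d\|_\nu+O(\mu_k)$. Hence, uniformly in $t$,
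$$\|u_k(t)-u^0(t)\|\le\max_I\|u_y-u^0\|+K\|d\|_\nu^{1/2}+O(\sqrt{\mu_k}).\tag{3.10}$$
By (3.8), this gives $\|u_k(t)\|\le R-1$ for large $k$. So $u_k$ never leaves $R\mathbb B$, and (3.9) and (3.10) hold on all of $I$.

The first inequality in (3.5) now reads
$$\|d_k-\mu_k(y_k-b)\|\le\mu_k^2\quad\text{a.e.}$$
In particular $d_k\to0$ in $L^\infty$. Since (3.8) is strict, (3.10) shows that $(y_k,d_k)\in\mathcal A$ for large $k$. Finally, the left-hand side of (3.9) is nonnegative. Taking $t=\tau$ gives
$$\liminf_{k\to\infty}\langle y_k-y,d\rangle_\nu\ge0.$$
Both parts of (3.4) are verified. (For monotone operators, the last inequality is the one behind the strong convergence of Yosida approximations in [9].)

Lemma 3.3 provides $(y_j,d_j)\in\mathcal A$ with $y_j\to y$ and $d_j\to0$ in $\mathcal H$. Then $u_{y_j}\to u:=u_y$ uniformly, and $x_j=u_{y_j}-d_j\to u$ in $\mathcal H$. Along a subsequence, $(x_j(t),y_j(t))\to(u(t),y(t))$ a.e. Since each $F(t,\cdot)$ has closed graph, $y(t)\in F(t,u(t))$ a.e. Thus $u$ solves (3.1).

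By (3.8), $\max\|u-u^0\|\le\delta$. Together with (3.6), (3.7) and $\mu\le\delta$, this gives (3.2) and (3.3) when $\delta$ is small enough.

*Step 5: Proof of* (a). It suffices to find one pair $v,g$ as in (b).

Fix $t$ and $z$. Apply Lemma 2.1 to $T(t,\cdot)+\sigma(t)\mathrm{Id}$ with a fixed base point, $\eta=1$ and $\lambda\downarrow0$. The points $x'$ remain bounded by (2.2). Hence so do the points $y'$ by (H2), and $x'=z-\lambda y'\to z$. So $T(t,\cdot)$ has dense domain.

Let $v$ be the weak solution of $\dot v+Av\ni0$, $v(0)=x_0$. Choose measurable $x_k,y_k$ with $y_k(t)\in T(t,x_k(t))$ and $\|x_k(t)-v(t)\|\le1/k$. The $y_k$ are dominated by a single $m_r$, so the functions $y_k/(1+m_r)$ have a weakly convergent subsequence in $L^2(I;H)$. Mazur's lemma gives $g\in L^1(I;H)$ with $g(t)\in\overline T(t,v(t))$ a.e. Then $v$ solves $\dot v+Av+\overline T(t,v)\ni g$, and (b) applies. ∎

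Taking $g=f$ and $x_0=v(0)$ gives the relaxation theorem.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, every solution of $\dot v+Av+\overline T(t,v)\ni f$ is a uniform limit of solutions of* (3.1) *with the same initial point.*

We now return to monotonicity.

**Corollary 3.6.** *Let $T:H\rightrightarrows H$ satisfy $(C_0)$ and be bounded on bounded sets. Then $T$ is maximal monotone if and only if, for every $z\in H$, the problem $\dot u+T(u)\ni0$, $u(0)=z$, has only one solution on $[0,1]$.*

*Proof.* Monotonicity implies uniqueness. Conversely, assume uniqueness, and let $u$ be the solution starting at $z$. It is Lipschitz, so $(z-u(h))/h$ has a weak cluster point $a$ as $h\downarrow0$.

For $(x,y)\in\operatorname{gph}T$, the constant function $v=x$ solves $\dot v+T(v)\ni y$. By uniqueness we may let $\varepsilon\downarrow0$ in (3.2), which gives
$$\|u(h)-x\|^2\le\|z-x\|^2-2\int_0^h\langle y,u-x\rangle\,ds.$$
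It follows that $\langle a-y,z-x\rangle\ge0$ for all $(x,y)\in\operatorname{gph}T$.

Given two points $(x,y)$ and $(x',y')$ of the graph, take $z=(x+x')/2$ and add the two inequalities. We get $\langle y'-y,x'-x\rangle\ge0$, so $T$ is monotone. By Lemma 2.1, $\mathrm{Id}+T$ is onto, and hence $T$ is maximal. ∎

The last application concerns implicit inclusions whose Lipschitz constant in the velocity is $1$, so that the contraction principle cannot be used to solve for the velocity.

**Corollary 3.7.** *Let $N:I\times H\rightrightarrows H$ have measurable graph and nonempty closed values contained in $m(t)\mathbb B$, where $m\in L^1(I)$. Suppose that each $N(t,\cdot)$ is $1$-Lipschitz in the Hausdorff distance. Then, for every $x_0\in H$, the problem*
$$\dot u\in N(t,\dot u-u),\qquad u(0)=x_0,$$
*has an absolutely continuous solution on $I$.*

*Proof.* Put $T(t,x)=\{y\mid-y\in N(t,-x-y)\}$. Its graph is the image of that of $N(t,\cdot)$ under a linear isomorphism. A normal $(a,b)$ to the latter corresponds to $p^*=-a$, $p=a+b$, and
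$$\langle p^*,p\rangle+\tfrac12\|p\|^2=\tfrac12(\|b\|^2-\|a\|^2)\ge0.$$
Theorem 3.1 applies with $\sigma=1/2$, $A=0$ and $f=0$. ∎

## 4. CODERIVATIVE AND UNBOUNDED INCLUSIONS

In this section $T$ does not depend on $t$. We consider absolutely continuous solutions of
$$\dot u\in-T(u),\qquad u(0)=x_0\in\operatorname{dom}T.\tag{4.1}$$
If $T$ is maximal monotone, a solution exists without any boundedness assumption [5, Theorem 3.1]. Under $(C_\sigma)$, the usual implicit Euler argument gives the following.

**Proposition 4.1.** *If $T:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfies $(C_\sigma)$ and has convex values, then* (4.1) *has a solution on $I$.*

*Proof.* We may assume $\sigma\ge0$. In finite dimensions, (2.2) allows us to take $\eta=0$ in Lemma 2.1. Choose $y_0\in T(x_0)$, and let $h>0$ satisfy $\sigma h<1$. Applying the lemma to $T+\sigma\mathrm{Id}$ with $\lambda=h/(1-\sigma h)$, we construct $(x_k,y_k)\in\operatorname{gph}T$ with
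$$x_{k+1}+hy_{k+1}=x_k,\qquad\langle x_{k+1}-x_k,y_{k+1}-y_k\rangle\ge-\sigma\|x_{k+1}-x_k\|^2.$$
These relations give $(1-\sigma h)\|y_{k+1}\|\le\|y_k\|$. So, for small $h$, the Euler polygons have a common Lipschitz constant $M$ on $I$.

A subsequence converges uniformly, with weakly convergent derivatives. The mapping $x\mapsto T(x)\cap M\mathbb B$ has closed graph and compact convex values, so Mazur's lemma shows that the limit solves (4.1). ∎

Finite dimension is essential in this proposition.

**Example 4.2.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put $L_k=e_1/k+\mathbb R(e_0+e_k)$ for $k\ge2$. Let $\operatorname{gph}T$ be the closure of the union of the graphs of the maximal monotone operators $N_{L_k}-e_0$, where $N_{L_k}$ is the normal cone mapping. By Corollary 2.2, $T$ satisfies $(C_0)$.

The only points added by the closure are the pairs $(0,y)$ with $\langle y,e_0\rangle=-1$. Thus $T$ has convex values and $\operatorname{dom}T=\{0\}\cup\bigcup_kL_k$. The $e_1$-coordinate shows that a continuous path in $\operatorname{dom}T$ starting at $0$ is constant. Since $0\notin T(0)$, problem (4.1) has no solution for $x_0=0$.

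Convexity is essential as well.

**Theorem 4.3.** *For every $n\ge3$ there is a mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfying $(C_0)$, with $T(0)\ne\emptyset$, such that $\dot u\in-T(u)$, $u(0)=0$, has no solution on any interval $[0,t_1]$, $t_1>0$.*

The graph will be assembled from pieces of maximal monotone graphs, arranged in levels that accumulate at the origin. The edge of each piece is covered by the next level down, which gives $(C_0)$. A trajectory, however, needs a fixed amount of time to descend by one level.

*Proof.* It is enough to treat $n=3$, since a product with the zero mapping preserves the property in Lemma 2.1(ii). Write $x=(\xi,w)\in\mathbb C\times\mathbb R$, and put
$$q(x)=w+|\xi|^2,\qquad c(w)=8\sqrt{\max\{-w,0\}}.$$

Let $V:\mathbb C\to\mathbb C$ be continuous and monotone, and let $h:\mathbb C\to\mathbb R$ be smooth with $\|D^2h\|\le2$. The set $K_h=\{x\mid q(x)\le h(\xi)\}$ is closed and convex. Hence
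$$M[V,h](x)=(V(\xi),-c(w))+N_{K_h}(x)$$
is maximal monotone. Its values are
$$y=(V(\xi),-c(w))+\kappa\,(2\xi-\nabla h(\xi),\,1),\tag{4.2}$$
where $\kappa\ge0$ is arbitrary if $q(x)=h(\xi)$, and $\kappa=0$ if $q(x)<h(\xi)$.

*Step 1: The pieces.* For $j\ge0$ put $r_j=10^{-j}$ and $q_j=\eta r_j^4$, where $0<\eta\le10^{-4}$ is fixed below. Put also
$$Z_j=\big\{(\xi,v)\in\mathbb C^2\ \big|\ |\xi|\le r_j,\ \big||v|-2\big|\le r_j\big\}.$$
The *pieces of level $0$* are the graphs of $M[v,-q_0]$, where $v$ is a constant with $1\le|v|\le3$.

Let $j\ge1$, $r=r_j$ and $(\xi_0,v_0)\in Z_j$. Choose $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda=r$ and $|\lambda|=|v_0|/r$. Put $a=\xi_0-v_0/\lambda$, so that $|\xi_0-a|=r$. Fix once and for all a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$s(\xi)=\frac{\big||\xi-a|-r\big|}{r^2},\qquad h(\xi)=-q_j-(q_{j-1}-q_j)\chi(s(\xi)),$$
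$$V_\zeta(\xi)=\lambda(\xi-a)+r^3\max\{1-s(\xi),0\}\,\zeta\qquad(\zeta\in\mathbb C,\ |\zeta|\le1).$$
The second term of $V_\zeta$ is $r$-Lipschitz and $\operatorname{Re}\lambda=r$, so $V_\zeta$ is monotone.

Below, $C$ denotes constants independent of $j$, $\xi_0$ and $v_0$. The function $h$ is smooth, and
$$|\nabla h|\le C\,\frac{q_{j-1}-q_j}{r^2}\le Cr^2,\qquad\|D^2h\|\le C\,\frac{q_{j-1}-q_j}{r^4}\le10^4C\eta,\tag{4.3}$$
with constants depending only on $\chi$. We fix $\eta$ so that $\|D^2h\|\le2$.

The open set
$$\big\{(\xi,v)\ \big|\ |v-\lambda(\xi-a)|<r^3(1-s(\xi))\big\}\tag{4.4}$$
contains $(\xi_0,v_0)$. Select finitely many points $(\xi_0,v_0)$ whose sets (4.4) cover $Z_j$. For these points and all $|\zeta|\le1$, the parts of the graphs of $M[V_\zeta,h]$ lying over the closed annulus $\{s\le3\}$ are the *pieces of level $j$*. On this annulus,
$$|\xi|\le4r_j,\qquad\big||V_\zeta(\xi)|-2\big|\le8r_j.\tag{4.5}$$
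In particular, $(\xi,V_\zeta(\xi))\in Z_{j-1}$.

Let $G_k$ be the union of the pieces of level at most $k$. It is closed, because there are finitely many annuli and the parameters $\zeta$ and $v$ range over compact sets. Define $\operatorname{gph}T$ to be the closure of $\bigcup_kG_k$. Every point of $\operatorname{gph}T$ either lies in a piece or is a limit of points whose levels tend to infinity.

*Step 2: $T$ satisfies $(C_0)$.* Consider a point of a piece of level $j\ge1$ with $s(\xi)=3$. Near $\xi$ we have $h=-q_{j-1}$.

If $j\ge2$, then $(\xi,V_\zeta(\xi))$ lies in one of the selected sets (4.4) of level $j-1$. Denote the corresponding objects by primes. Then $s'(\xi)<1$, so $h'=-q_{j-1}$ near $\xi$, and $V_\zeta(\xi)=V'_{\zeta'}(\xi)$ for some $|\zeta'|\le1$. By (4.2), our point belongs to a piece of level $j-1$, over the interior of its annulus. If $j=1$, it belongs to a piece of level $0$.

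Thus through every point of $G_k$ there passes a maximal monotone graph which, near that point, is contained in $G_k$. Fréchet normals to $G_k$ are normal to this graph, so $G_k$ satisfies $(C_0)$. By Corollary 2.2, so does $T$.

*Step 3: The origin.* On a piece of level $j$ we have $q\le-q_j$. Hence $q\le0$ on $\operatorname{dom}T$. A point $(x,y)\in\operatorname{gph}T$ with $q(x)=0$ must be a limit of points whose levels tend to infinity. By (4.5), $\xi=0$, and so $x=0$.

Along such a sequence the multipliers $\kappa$ in (4.2) are bounded, $2\xi-\nabla h\to0$, and $|V|\to2$. The first component of $y$ therefore has modulus $2$, and $0\notin T(0)$.

On the other hand, take at each level a selected pair $(\xi_0,v_0)$, with $w=-q_j-|\xi_0|^2$, $\zeta=0$ and $\kappa=0$. This gives a bounded sequence in the graph with $x\to0$. So $T(0)\ne\emptyset$.

*Step 4: Descent is slow.* For $j\ge1$, let $B_j=\{x\mid-q_{j-1}<q(x)<-q_j\}$. We claim that every solution $u=(\xi,w)$ satisfies
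$$\frac d{dt}q(u)\ge-C(q_{j-1}-q_j)\qquad\text{for a.e. }t\text{ with }u(t)\in B_j.\tag{4.6}$$

Pieces of level less than $j$ have no points over $B_j$. On pieces of level greater than $j$ we have $h\ge-q_j$, so $\kappa=0$ over $B_j$. Since $B_j$ is open, limits of such points also have the form $y=(V,-c(w))$ with $|V|\le3$. Two cases remain.

*Case 1.* $\dot u=(-V,c(w))$ with $|V|\le3$. Since $-w\ge|\xi|^2$,
$$\frac d{dt}q(u)=c(w)-2\langle\xi,V\rangle\ge8|\xi|-6|\xi|\ge0.$$

*Case 2.* $-\dot u$ is given by (4.2) for a piece of level $j$, and $q(u)=h(\xi)$. Then $1<s(\xi)<2$, so $V=\lambda(\xi-a)$. There are only finitely many functions $h$ of level $j$, and an absolutely continuous function has zero derivative a.e. on its zero set. We may therefore assume that the derivative of $q(u)-h(\xi)$ vanishes at $t$. With $\omega=2\xi-\nabla h$, this says
$$\kappa(1+|\omega|^2)=c(w)-\langle\omega,V\rangle.$$
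Put $r=r_j$. By (4.3) and (4.5), $|\omega|\le Cr$ and $-w\le16r^2+q_{j-1}\le17r^2$. Hence $\kappa\le Cr$.

Since $\nabla h$ is parallel to $\xi-a$ and $\operatorname{Re}\lambda=r$,
$$|\langle\nabla h,V\rangle|=r\,|\xi-a|\,|\nabla h|\le2r^2|\nabla h|.$$
Consequently,
$$\frac d{dt}q(u)=\langle\nabla h,\dot\xi\rangle=-\langle\nabla h,V\rangle-\kappa\langle\nabla h,\omega\rangle\ge-Cr^2|\nabla h|.$$
Together with (4.3), this proves (4.6).

Suppose now that $u$ is a solution on $[0,t_1]$ with $u(0)=0$. By Step 3 it is not constant, so $q(u(t))<0$ at some time. Before that time it crosses $B_j$ from $q=-q_j$ to $q=-q_{j-1}$ for every sufficiently large $j$. These crossings occupy disjoint time intervals, and by (4.6) each takes time at least $1/C$. This is impossible. ∎

**Remark 4.4.** We do not know whether $(C_\sigma)$ alone guarantees a solution of (4.1) in $\mathbb R^2$.
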